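# WHICH LINK FUNCTIONS GIVE THE PENALIZED QUADRATIC INFERENCE FUNCTION A GLOBAL ORACLE PROPERTY?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalized quadratic inference function estimator is defined by minimizing a non-convex criterion, but its oracle theory concerns a local minimizer. For marginal models with a smooth, strictly concave quasi-likelihood, we determine when the global minimizer has the oracle property. Let $H(\eta)$ measure the size of the quasi-score at linear predictor $\eta$. In fixed dimension, the property holds for all regular designs and basis matrices if and only if $H(-2\eta)/H(\eta)$ is bounded. Sufficiency extends to a diverging number $p$ of parameters. For the logit and probit links, with a bounded sub-Gaussian design, a nondegenerate score and fixed non-zero coefficients, any $p=o(n)$ is allowed. For binary responses with an unbounded ratio, an intercept and continuous time-varying covariates make the property fail for every choice of basis matrices once three coefficients are non-zero. This happens for the complementary log-log link, and also for a link with one probit-type tail and one logit-type tail. An example shows that the dimension condition needed for scores of superlinear growth is sharp.

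*Key words and phrases:* Diverging number of parameters, global minimizer, link function, longitudinal data, oracle property, quadratic inference function, SCAD.

## 1. Introduction

Marginal regression models describe repeated measurements without specifying their joint distribution. Liang and Zeger (1986) fitted them by generalized estimating equations. Qu, Lindsay, and Li (2000) expanded the inverse working correlation in basis matrices and combined the resulting equations into the quadratic inference function (QIF). Wang and Qu (2009) used the QIF in a Bayesian information criterion. Cho and Qu (2013) studied the QIF with the SCAD penalty of Fan and Li (2001), and obtained a local minimizer with the oracle property when the number of parameters is $p=o(n^{1/4})$.

The QIF never exceeds the sample size, and the SCAD penalty is also bounded. Neither term keeps the minimizer from moving far from the truth. The framework of Cho and Qu (2013) allows a general link, while their numerical work uses the logit. It is therefore natural to ask for which links minimizing their criterion produces the oracle estimator.

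Existing work gives partial information. The QIF is a continuously updated moment criterion, and Hansen, Heaton, and Yaron (1996) observed that such criteria can be flat at remote parameter values. Qu and Song (2004) showed that the QIF downweights subjects with very large scores. Pilla and Loader (2005) proved consistency of its global minimizer on a compact parameter space, and regarded compactness as unavoidable. Chang, Chen, and Chen (2015) allowed nearly $n^{1/2}$ equations, assuming that their second-moment matrix is bounded over the parameter space. Liang and Chen (2023) gave sufficient conditions for global consistency of empirical likelihood in fixed dimension. Moreira, Newey, and Sharifvaghefi (2026) and Borelli et al. (2026) compute global minima for linear and polynomial equations. For least squares, global minimizers under concave penalties were studied by Kim and Kwon (2012) and Zhang and Zhang (2012).

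In this paper, we give a necessary and sufficient condition within the class of smooth, strictly concave quasi-likelihoods. The size of the quasi-score must grow by at most a constant factor when the linear predictor is doubled, and its two tails must have the same order. The second requirement matters: a link can fail even though its score grows only linearly.

The sufficiency result needs no restriction on the parameter space. Suppose that the design is bounded and sub-Gaussian, the true linear predictor is bounded, and the score is nondegenerate. For the logit and probit links, the usual conditions on the tuning parameter then suffice, with no separate condition on dimension. The necessity result covers every choice of basis matrices for binary responses, and working independence for other responses.

Section 2 sets up the notation, and Section 3 states the characterization. Section 4 gives a modified score for links that fail it. Section 5 classifies common models, and Section 6 discusses limitations. Lemmas and proofs are collected in the Appendix.

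## 2. Quadratic Inference Function for Marginal Models

Let $(X_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed. The matrix $X_i$ has rows $x_{i1}^T,\ldots,x_{im}^T$, where $m$ is fixed and $x_{ij}\in\mathbf R^p$. The dimension and the distribution may depend on $n$. Responses take values in $\mathcal Y$, which is $\{0,1\}$, $[0,\infty)$ or $\mathbf R$, and
$$E(y_{ij}\mid X_i)=\mu(x_{ij}^T\beta^*).$$
The inverse link $\mu$ maps $\mathbf R$ into the interior of the convex hull of $\mathcal Y$. For a working variance function $V$, put
$$\sigma=\{V(\mu)\}^{1/2},\qquad w=\mu'/\sigma,\qquad u=\mu'/\sigma^2,\qquad \psi(y,\eta)=u(\eta)\{y-\mu(\eta)\}.$$
Thus $\psi$ is the quasi-score of one measurement.

Fix basis matrices $M_0=I,M_1,\ldots,M_k$, and write $\eta_{ij}=x_{ij}^T\beta$. The extended score $g_i(\beta)$ has dimension $r=(k+1)p$ and blocks
$$g_{ih}(\beta)=\sum_{j,l}(M_h)_{jl}\,x_{ij}\,w(\eta_{ij})\frac{y_{il}-\mu(\eta_{il})}{\sigma(\eta_{il})},\qquad h=0,\ldots,k.\tag{2.1}$$
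In particular, $g_{i0}=\sum_jx_{ij}\psi(y_{ij},\eta_{ij})$. Let $G=G(\beta)$ have rows $g_i^T$. With the Moore–Penrose inverse and $0/0=0$, the QIF is
$$Q_n(\beta)=\mathbf 1^TG(G^TG)^+G^T\mathbf 1=\sup_{\alpha\in\mathbf R^r}\frac{(\sum_i\alpha^Tg_i)^2}{\sum_i(\alpha^Tg_i)^2}.\tag{2.2}$$
It is the squared length of the projection of $\mathbf 1$ on the column space of $G$.

The penalized criterion is
$$S_n(\beta)=Q_n(\beta)+n\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad\lambda=\lambda_n.$$
The SCAD penalty $P_\lambda$ is continuous and nondecreasing. It equals $\lambda x$ on $[0,\lambda]$ and $\bar P=(a+1)\lambda^2/2$ on $[a\lambda,\infty)$, where $a>2$ is fixed.

## 3. A Characterization of the Global Oracle Property

Let $\Upsilon$ be the support of $\beta^*$, let $q=|\Upsilon|\ge1$, and let $b_n=\min_{j\in\Upsilon}|\beta_j^*|$. An *oracle estimator* minimizes $Q_n$ over the vectors that vanish outside $\Upsilon$.

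We say that the *global oracle property* holds if both of the following are true.

1. With probability tending to one, $S_n$ attains its infimum over $\mathbf R^p$, its minimizers are exactly the oracle estimators, and each has support $\Upsilon$.
2. The largest distance from a minimizer to $\beta^*$ is $O_p(\sqrt{p/n})$.

We use the following conditions, in which $K\geq1$ does not depend on $n$.

(A) The function $\mu$ is twice continuously differentiable with $\mu'>0$, and $\sigma$ is positive and continuously differentiable. Moreover, $\partial\psi(y,\eta)/\partial\eta<0$ for all $y\in\mathcal Y$ and $\eta\in\mathbf R$.

(B) The entries of $X_i$ and $X_i\beta^*$ lie in $[-K,K]$. For every unit vector $v$ and every $j$,
$$E\exp\{(x_{ij}^Tv)^2/K\}\le2,\qquad E\|X_iv\|^2\ge1/K.$$

(C) We have $E(\|y_i\|^4\mid X_i)\le K$ and $E\{g_i(\beta^*)g_i(\beta^*)^T\}\succeq K^{-1}I$.

(D) The tuning parameter satisfies $n\lambda^2/p\to\infty$ and $b_n/\lambda\to\infty$.

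Condition (A) makes the quasi-likelihood strictly concave, so the failures below are not caused by multiple roots of the independence equations. The rates in (D) are those used by Cho and Qu (2013). Condition (B) gives $qb_n^2\le\|\beta^*\|^2\le mK^3$, so (B) and (D) imply
$$q\lambda^2\to0,\qquad pq/n\to0.\tag{3.1}$$
Let $L_n\ge1$ satisfy $\max_i\|y_i\|=O_p(L_n)$. Under (C) one can take $L_n=n^{1/4}$, and for bounded responses one can take $L_n=1$.

Since $\psi$ is affine in $y$, we measure its size by
$$H(\eta)=1+|\psi(0,\eta)|+|\psi(1,\eta)|.$$
For binary responses with $V(\mu)=\mu(1-\mu)$, this is $1+\mu'/\{\mu(1-\mu)\}$. We call the model *two-sided doubling* if
$$\sup_{\eta\in\mathbf R}\frac{H(-2\eta)}{H(\eta)}<\infty.\tag{3.2}$$
This is the $\Delta_2$ condition of Orlicz space theory with a change of sign. By Lemma 1, it is equivalent to the existence of $C$ and $\kappa\ge0$ such that
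$$H(s\eta)\le C(1+|s|)^\kappa H(\eta)\qquad\text{for all }s,\eta\in\mathbf R.\tag{3.3}$$

**Theorem 1.** *Suppose that* (A)–(D) *and* (3.3) *hold, and that*
$$L_n^2\{p+q^{1+\kappa}\log(2p/q)\}=O(n).\tag{3.4}$$
*Then the global oracle property holds.*

For bounded responses and $\kappa\le1$, condition (3.4) follows from (3.1). This includes the logit and probit links. If the non-zero coefficients are fixed, a tuning parameter satisfying (D) exists whenever $p=o(n)$.

The converse uses designs with an intercept and continuous time-varying covariates.

(E) We have $p\ge2$. The first column of $X_i$ consists of ones, and its other $m(p-1)$ entries have a joint density. The entries $U_{i1},\ldots,U_{im}$ of the second column are identically distributed in $[-K,K]$. Also, $E(\|y_i\|^4\mid X_i)\le K$ and $\operatorname{cov}(y_i\mid X_i)\succeq K^{-1}I$.

**Theorem 2.** *Suppose that* (A) *and* (E) *hold and* (3.2) *fails. Assume one of the following.*

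(a) *The responses are binary, $V(\mu)=\mu(1-\mu)$, and the basis matrices are arbitrary.*

(b) *The working correlation is independence $(k=0)$, and $U_{i1},\ldots,U_{im}$ are independent.*

*For every $n$ and $T\ge4m$, there is a nonrandom $\beta^\circ$, vanishing outside its first two coordinates, such that*
$$P\{Q_n(\beta^\circ)>T^2r\}\le C/T,\tag{3.5}$$
*where $C$ depends only on $m$ and $K$.*

*If* (D) *also holds and $q\ge3$, then with probability tending to one every $\beta$ with $S_n(\beta)\le\inf S_n+1$ has at most two coordinates of absolute value at least $a\lambda$. Hence*
$$\|\beta-\beta^*\|\ge\sqrt{q-2}\,(b_n-a\lambda),$$
*and the global oracle property fails.*

Two coefficients can thus bring the QIF down to order $r$, its usual order at the truth, however many covariates affect the response. The reason is that a small group of subjects can be given much larger scores than the rest. The column space of $G$ then concentrates on that group, and the projection of $\mathbf 1$ is short.

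Together the theorems give the characterization. It also applies to the best-subset criterion of Wang and Qu (2009) when each submodel $J$ is fitted globally:
$$\mathrm{BIQIF}(J)=\inf\{Q_n(\beta):\beta_j=0\text{ for }j\notin J\}+|J|\log n.$$

**Corollary 1.** *Fix $m$ and a model $(\mathcal Y,\mu,V)$ satisfying* (A). *The following are equivalent.*

(i) *The model is two-sided doubling.*

(ii) *The global oracle property holds for all basis matrices, dimensions, non-zero $\beta^*$ and distributions that do not depend on $n$ and satisfy* (B) *and* (C), *and all tuning parameters satisfying* (D).

(iii) *In all these settings, $\Upsilon$ is the unique minimizer of* BIQIF *with probability tending to one.*

When $\kappa>1$, condition (3.4) restricts the number of non-zero coefficients further than (3.1). This restriction cannot be weakened in general.

**Theorem 3.** *Let $\kappa>1$, $p=q\to\infty$ and $q^2=o(n)$. There is a model satisfying* (A) *and* (3.3), *with a design and bounded responses satisfying* (B) *and* (C), *for which the following hold.*

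(1) *If $q^{1+\kappa}=O(n)$, the global oracle property holds for every $\lambda$ satisfying* (D).

(2) *If $q^{1+\kappa}/n\to\infty$, there is a $\lambda$ satisfying* (D) *such that, with probability tending to one, $S_n(\beta)\le\inf S_n+1$ implies $\|\beta-\beta^*\|\ge1/2$.*

## 4. Implementation with a Modified Score

The link is often chosen for interpretability, so changing it may be undesirable. By (2.2), adding estimating equations can only increase $Q_n$. One well-behaved block is therefore enough to exclude remote minimizers. For binary or nonnegative responses, append to $g_i$ the block
$$\tilde g_i(\beta)=\sum_{j=1}^mx_{ij}\frac{y_{ij}-\mu(\eta_{ij})}{1+\mu(\eta_{ij})}.\tag{4.1}$$

**Corollary 2.** *Let $\mathcal Y$ be $\{0,1\}$ or $[0,\infty)$. Suppose that the first sentence of* (A) *holds, that* (B)–(D) *hold for the enlarged score, and that $L_n^2p=O(n)$. Then the penalized QIF built from the enlarged score has the global oracle property.*

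The original model need not satisfy (3.2) or have a concave quasi-likelihood. Condition (C) requires that the new block not be redundant.

## 5. Examples

If a binary inverse link has a positive smooth density $f$ with $(\log f)''<0$, then its hazard has a positive derivative and its reversed hazard has a negative derivative (cf. Pratt (1981)). This gives (A) for the binary models in Table 1. For the other models, (A) follows by differentiation.

Table 1. Classification of some marginal models. Here $\alpha>0$ is fixed.

| Link | $V(\mu)$ | Order of $H(\eta)$ | Condition (3.2) |
|---|---|---|---|
| Logit | $\mu(1-\mu)$ | $1$ | holds, $\kappa=0$ |
| Probit | $\mu(1-\mu)$ | $1+\lvert\eta\rvert$ | holds, $\kappa=1$ |
| Normal-exponential | $\mu(1-\mu)$ | $1+\max(-\eta,0)$ | fails |
| Complementary log-log | $\mu(1-\mu)$ | $1+e^\eta$ | fails |
| Identity | $1$ | $1+\lvert\eta\rvert$ | holds, $\kappa=1$ |
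| Log | $\mu$ | $1+e^\eta$ | fails |
| Log | $\mu+\alpha\mu^2$ | $1$ | holds, $\kappa=0$ |
| Softplus, $\mu=\log(1+e^\eta)$ | $\mu$ | $1$ | holds, $\kappa=0$ |

In the third row, $\mu$ is the distribution function of the sum of independent standard normal and standard exponential variables. Its density is $e^{1/2-\eta}\Phi(\eta-1)$. Its score behaves like the probit score on the left and the logit score on the right. Both of those links satisfy (3.2), but their combination does not. The two log-link rows show that the answer also depends on the working variance.

## 6. Discussion

For smooth, strictly concave quasi-likelihoods, one inequality decides whether the penalized QIF can be minimized globally in all regular fixed-dimensional problems. When it holds, the exponent $\kappa$ controls how many non-zero coefficients are allowed. Lemma 3 also shows that, in fixed dimension under (A)–(C) and (3.2), the unpenalized global minimizer is root-$n$ consistent without compactness.

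The points in Theorem 2 may be very far from $\beta^*$, and an algorithm started at a consistent estimator need not reach them. They do not contradict the local theory. Theorem 1 identifies the global minimizer with an oracle estimator that uses all $r$ equations, but it does not assert asymptotic normality throughout the range (3.4). Finally, for non-binary responses we prove failure only under working independence. That suffices for Corollary 1, but we do not classify such models for each fixed set of basis matrices.

## Appendix: Proofs of Theorems and Lemmas

Constants $c,C>0$ may change from line to line, and matrix norms are operator norms. We use two standard facts.

(F1) Over a class of sets of Vapnik–Chervonenkis (VC) dimension $d$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{d/n}$ (Vershynin (2018, Theorem 8.3.23)).

(F2) Let $\zeta_1,\ldots,\zeta_n$ be independent and identically distributed vectors of dimension $o(n)$, with $P(|v^T\zeta_1|\ge c)\ge c$ for all unit $v$. Then $\sum_i\zeta_i\zeta_i^T\succeq(c^3n/2)I$ with probability tending to one.

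The second fact follows from the first, and is the small-ball argument of Koltchinskii and Mendelson (2015). By the Paley–Zygmund inequality, its hypothesis holds when the second moments of $v^T\zeta_1$ are bounded below and the fourth moments are bounded above.

**Lemma 1.** *Under* (A),
$$|\psi(y,\eta)|\le(1+|y|)H(\eta),\qquad H-1\le2u(1+|\mu|),\tag{A.1}$$
$$H(s\eta)\le H(0)H(\eta)\quad\text{for }0\le s\le1,\tag{A.2}$$
*and* (3.2) *is equivalent to* (3.3).

**Proof.** The bounds (A.1) follow from $\psi(y,\eta)=(1-y)\psi(0,\eta)+y\psi(1,\eta)$ and $H-1=u(|\mu|+|1-\mu|)$. Monotonicity of $\psi$ gives $H(s\eta)\le H(0)+H(\eta)-1$, which implies (A.2).

Suppose that the supremum in (3.2) is $D<\infty$. Given $s$, choose $j\ge0$ such that $s$ lies between $0$ and $(-2)^j$ and $2^j\le4(1+|s|)$. Then $H(s\eta)\le H(0)D^jH(\eta)$, which gives (3.3) with $\kappa=\log_2D$. For the converse, take $s=-2$. ∎

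**Lemma 2.** *Assume* (B) *and* (C). *For fixed $\kappa\ge0$ and integers $1\le s\le p$,*
$$\sup_{\|v\|\le1,\ \|v\|_1\le\sqrt s}\ \sum_{i,j}(1+\|y_i\|^2)|x_{ij}^Tv|^{2+2\kappa}=O_p\{n+L_n^2s^{1+\kappa}\log(2p/s)\}.$$

**Proof.** Order the coordinates of $v$ by magnitude and split them into blocks of length $s$. The block norms sum to at most $\|v\|+\|v\|_1/\sqrt s\le2$, as in Plan and Vershynin (2013). By convexity, it suffices to consider unit vectors with at most $s$ non-zero coordinates.

Fix $j$, and put $z_i=x_{ij}^Tv$ and $D=s\log(15p/s)$. For a set $I$ of $d$ subjects, (B) gives
$$P\Big(\sum_{i\in I}z_i^2>Kx\Big)\le2^de^{-x}.$$
Take a $1/2$-net of the unit sphere on each support of size $s$. There are at most $e^D$ points in all. Set $x=D+3d\log(3n/d)$ and take a union bound over the nets and all $I$. Outside an event of probability at most $\sum_{d=1}^n(3n/d)^{-d}=o(1)$,
$$\sum_{i\in I}z_i^2\le C\{D+|I|\log(3n/|I|)\}\quad\text{for all }I\text{ and all such }v.$$

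Let $d_0$ be the largest $d\le n$ with $d\log(3n/d)\le D$, or zero if there is none. Since $|z_i|\le K\sqrt s$, the $d_0$ largest values of $|z_i|$ contribute $O_p(L_n^2s^\kappa D)$. For $d>d_0$, the $d$th largest $z_i^2$ is at most $C\log(3n/d)$. The remaining terms therefore contribute at most
$$C\Big\{\sum_i(1+\|y_i\|^2)^2\Big\}^{1/2}\Big\{\sum_{d=1}^n\log^{2+2\kappa}(3n/d)\Big\}^{1/2}=O_p(n).\qquad∎$$

**Lemma 3.** *Assume* (A)–(C), (3.3), (3.4) *and $p=o(n)$. Given $C_0\ge1$ and $\epsilon>0$, there are $c,T>0$ such that, for large $n$ and with probability at least $1-\epsilon$,*
$$Q_n(\beta^*+\Delta)\ge cn\min(\|\Delta\|^2,1)$$
*for all $\Delta$ with $\|\Delta\|_1\le C_0\sqrt q\,\|\Delta\|$ and $\|\Delta\|\ge T\sqrt{p/n}$.*

**Proof.** Write $\Delta=tv$ with $t>0$ and $\|v\|=1$. Put $z_{ij}=x_{ij}^Tv$, $\eta_{ij}^*=x_{ij}^T\beta^*$, and
$$f_i=-v^Tg_{i0}(\beta^*+tv)=-\sum_jz_{ij}\psi(y_{ij},\eta_{ij}^*+tz_{ij}).$$
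By (2.2), $Q_n\ge(\sum f_i)^2/\sum f_i^2$.

We have $|\eta_{ij}^*+tz_{ij}|\le(K+|z_{ij}|)\max(t,1)$. Thus (3.3) gives $H(\eta_{ij}^*+tz_{ij})\le C(1+|z_{ij}|)^\kappa H(t)$. Apply (A.1) and Lemma 2, with exponents $0$ and $\kappa$ and with $s=\min(p,\lceil C_0^2q\rceil)$. Uniformly in the admissible $t$ and $v$,
$$\sum_if_i^2\le H(t)^2O_p(n).\tag{A.3}$$

For the numerator, monotonicity of $\psi$ and $E\|\sum_ig_{i0}(\beta^*)\|^2\le Cnp$ give
$$\sum_if_i\ge\sum_{i,j}|z_{ij}|\,|\psi(y_{ij},\eta_{ij}^*+tz_{ij})-\psi(y_{ij},\eta_{ij}^*)|-O_p(\sqrt{np}).\tag{A.4}$$
By (B) and the Paley–Zygmund inequality, $P(\max_j|z_{ij}|\ge c_0)\ge c_0$ for some $c_0>0$. Put
$$I_+=[-K',\mu(K+1)],\qquad I_-=[\mu(-K-1),K'].$$
For a sufficiently large constant $K'$, the inequalities of Cantelli and Markov give $P(y_{ij}\in I_\pm\mid X_i)\ge c$.

Call subject $i$ *good* if, for some $j$, either $z_{ij}\ge c_0$ and $y_{ij}\in I_+$, or $z_{ij}\le-c_0$ and $y_{ij}\in I_-$. These events have probability bounded below, and as $v$ varies they form a class of VC dimension $O(p)$. By (F1), with probability tending to one there are at least $cn$ good subjects for every $v$.

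Consider $y\in I_+\cap\mathcal Y$ and $|\eta^*|\le K$; the other sign is symmetric. Let $\eta=\eta^*+c_0t$ and $d=\psi(y,\eta^*)-\psi(y,\eta)$. By (A) and compactness, $d\ge c\min(t,1)$.

If $c_0t\ge2K+2$, then $\eta\ge\max(K+2,c_0t/2)$, so $\mu(\eta)-y\ge c\{1+|\mu(\eta)|\}$. By (A.1), $d\ge cH(\eta)-C$. Together with $d\ge c$ and (3.3), this gives $d\ge cH(t)$. Since $H$ is bounded on bounded intervals, $d\ge c\min(t,1)H(t)$ for every $t>0$.

By monotonicity of $\psi$, each good subject contributes at least $c_0d$ to (A.4). Therefore
$$\sum_if_i\ge cn\min(t,1)H(t)-O_p(\sqrt{np}).$$
For $T$ and $n$ large, the first term is at least twice the second with the required probability. Combining this with (A.3) proves the lemma. ∎

**Lemma 4.** *Suppose that* (A) *holds and* (3.2) *fails. For $-K\le c_1<c_2\le K$, there are affine functions $\ell_\nu$, with slopes tending to infinity in absolute value, such that $H_\nu^+/H_\nu^-\to\infty$, where*
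$$H_\nu^+=\inf_{c_2\le x\le K}H\{\ell_\nu(x)\},\qquad H_\nu^-=\sup_{-K\le x\le c_1}H\{\ell_\nu(x)\}.$$

**Proof.** First suppose that $H(2\eta)/H(\eta)$ is unbounded. Put $\theta=(c_2+K+1)/(c_1+K+1)>1$. Then $H(\theta\eta)/H(\eta)$ is unbounded, since otherwise iteration and (A.2) would bound the first ratio. Choose $t_\nu$ with $H(\theta t_\nu)/H(t_\nu)\to\infty$, and set
$$\ell_\nu(x)=t_\nu(x+K+1)/(c_1+K+1).$$
By (A.2), $H_\nu^+\ge H(\theta t_\nu)/H(0)$ and $H_\nu^-\le H(0)H(t_\nu)$.

Now suppose that $H(2\eta)\le CH(\eta)$ for all $\eta$. Since (3.2) fails, there are $t_\nu$ with $H(t_\nu)/H(-t_\nu)\to\infty$. Set
$$\ell_\nu(x)=t_\nu(x-c_1)/(c_2-c_1).$$
By (A.2) and doubling, $H_\nu^+\ge H(t_\nu)/H(0)$ and $H_\nu^-\le C'H(-t_\nu)$, with $C'$ independent of $\nu$. In both cases $|t_\nu|\to\infty$, because $H$ is continuous and at least one. ∎

**Lemma 5.** *Under the assumptions for* (3.5), *there is $c_*>0$, depending only on $m$ and $K$, with the following property. For every $0<\delta\le1/(4m)$ and $\epsilon>0$, there is $\beta^\circ$, vanishing outside its first two coordinates, such that every nonrandom $r\times r$ matrix $A$ satisfies*
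$$P\{\|Ag_1(\beta^\circ)\|>1\}\le c_*\delta\quad\Longrightarrow\quad P\{\|Ag_1(\beta^\circ)\|>\epsilon\}\le4m\delta.\tag{A.5}$$

**Proof.** The dimension and distribution are fixed in this proof, and we omit the subject index. Choose $c_1<c_2$ with $P(U_l>c_1)=2\delta$ and $P(U_l>c_2)=\delta$. Let $\beta_\nu$ give the linear predictors $\eta_l=\ell_\nu(U_l)$ of Lemma 4.

If no $\beta_\nu$ has the stated property, each has a matrix $A=A_\nu$ violating (A.5). It therefore suffices to prove that every sequence satisfying the left side of (A.5) at $\beta_\nu$ has
$$\limsup_{\nu\to\infty}P\{\|A_\nu g(\beta_\nu)\|>\epsilon\}\le3m\delta.\tag{A.6}$$

By (E), $P(v^Tx_l=0)=0$ for every unit $v$. Also, $\|Bx_l\|\ge\|B\||v^Tx_l|$ for a leading right singular vector $v$ of $B$. Compactness of the unit sphere now shows that
$$\log(\|Bx_l\|/\|B\|)\text{ is bounded in probability, uniformly over nonrandom }B\ne0.\tag{A.7}$$

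*Case* (b). Here $Ag=\sum_lAx_l\psi(y_l,\eta_l)$. By (E) and (A.1),
$$E\{\psi(y_1,\eta_1)^2\mid X\}\ge c\{H(\eta_1)-1\}^2,\qquad E\{\psi(y_1,\eta_1)^4\mid X\}\le CH(\eta_1)^4.$$
Hence $P\{|\psi(y_1,\eta_1)|\ge c'H(\eta_1)\mid X\}\ge c'$ when $H(\eta_1)\ge2$, with $c'$ depending only on $K$. Take $c_*=c'/4$.

The event that $U_1>c_2$ and $U_l\le c_1$ for all $l\ge2$ has probability at least $\delta/2$. For large $\nu$, it follows that with probability at least $c'\delta/2$,
$$\|Ag\|\ge c'H_\nu^+\|Ax_1\|-H_\nu^-\|A\|\sum_{l\ge2}\|x_l\|(1+|y_l|).$$
If $\|A_\nu\|H_\nu^+\to\infty$ along a subsequence, then (A.7) contradicts the left side of (A.5). Thus $\|A_\nu\|H_\nu^+$ is bounded, and $\|A_\nu\|H_\nu^-\to0$. Consequently $Ag\to0$ on the event that all $U_l\le c_1$. This event has probability at least $1-2m\delta$, proving (A.6).

*Case* (a). We first show that $\sigma(\eta_l)$ and $w(\eta_l)$ cannot concentrate on one scale. On $[0,\infty)$, put $R=(1-\mu)^{1/2}$ and $\chi=\mu'/(1-\mu)$. Condition (A) gives $\chi\ge\chi(0)>0$. Moreover,
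$$\sigma=\mu^{1/2}R,\qquad w=\mu^{-1/2}\chi R,\qquad R'=-\chi R/2.$$
For $\phi=\sigma$ or $w$, and $\eta\geq0$, these identities give $\int_\eta^\infty\phi\le CR(\eta)\le C'\phi(\eta)$.

If $\eta$ belongs to the set $\{x\ge0:b\le\phi(x)\le Mb\}$, the part of the set to the right of $\eta$ therefore has length at most $C'M$. The whole set has the same bound, uniformly in $b>0$. The negative half-line is treated in the same way, using $\mu'/\mu$.

Conditionally on the other rows of $X$, the variable $U_l$ has a density. The slope of $\ell_\nu$ diverges, so dominated convergence gives
$$P\{\Lambda_\nu\le\phi(\eta_l)\le M\Lambda_\nu\}\to0\tag{A.8}$$
for fixed $M$ and any positive $\Lambda_\nu$ determined by the other rows.

Partition $A=(A^{(0)},\ldots,A^{(k)})$ according to the blocks of $g$, and put $A_{jl}=\sum_h(M_h)_{jl}A^{(h)}$. By (2.1),
$$Ag=\sum_lB_l\{y_l-\mu(\eta_l)\},\qquad B_l=B_l'+B_l'',$$
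where
$$B_l'=u(\eta_l)A_{ll}x_l,\qquad B_l''=\frac{W_l}{\sigma(\eta_l)},\qquad W_l=\sum_{j\ne l}w(\eta_j)A_{jl}x_j.$$
The vector $W_l$ depends only on the other rows.

Let $Z=\sum_l\|B_l\|^2$. Then $\|Ag\|^2\le mZ$ and $E(\|Ag\|^2\mid X)\ge Z/K$. When $Z>0$, it follows that
$$P\{\|Ag\|^2>Z/(2K)\mid X\}\ge1/(2Km).$$
With $c_*=1/(4Km)$, the left side of (A.5) gives $P(Z\ge2K)\le\delta/2$.

When $A_{ll}$ and $W_l$ are non-zero, $\|B_l'\|/\|B_l''\|=w(\eta_l)\|A_{ll}x_l\|/\|W_l\|$. By (A.7) and (A.8), the probability that this ratio lies in $[1/2,2]$ tends to zero. In all other cases, $\|B_l\|\ge\max(\|B_l'\|,\|B_l''\|)/2$. Thus
$$P\{\max(\|B_l'\|,\|B_l''\|)\ge2\sqrt{2K}\}\le\delta/2+o(1).\tag{A.9}$$

Applying (A.8) to $\sigma$ and using (A.9), we obtain $P\{\|B_l''\|>\epsilon/(2m)\}\le\delta/2+o(1)$. Since $u=H-1$ and $P(U_l>c_2)=\delta$, (A.7) and (A.9) also force $\|A_{ll}\|H_\nu^+$ to be bounded. Hence $B_l'\to0$ on $\{U_l\le c_1\}$. It follows that
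$$\limsup_\nu P(\|B_l\|>\epsilon/m)\le5\delta/2.$$
Since $\|Ag\|\le\sum_l\|B_l\|$, this proves (A.6). ∎

**Proof of Theorem 1.** Fix $\epsilon>0$. For large $n$, we work on an event of probability at least $1-\epsilon$ on which Lemma 3 and the stochastic bounds below hold with fixed constants.

By (B) and (C), the unit projections of $g_i(\beta^*)$ have bounded fourth moments and second moments bounded below. Fact (F2) gives $G(\beta^*)^TG(\beta^*)\succeq cnI$. Since $E\|\sum_ig_i(\beta^*)\|^2\le Cnp$, we may assume that $Q_n(\beta^*)\le Cp$.

*Localization.* Let $\mathcal L=\{\beta:S_n(\beta)\le S_n(\beta^*)\}$. For $\beta=\beta^*+\Delta\in\mathcal L$, let $N$ count the $j\in\Upsilon$ with $|\beta_j|<a\lambda$. For large $n$, $N\le\min(q,4\|\Delta\|^2/b_n^2)$ and
$$\frac{Q_n(\beta)}n+\lambda\sum_{j\notin\Upsilon}\min(|\beta_j|,\lambda)\le\frac{Cp}n+N\bar P.\tag{A.10}$$
At most $(a+1)q$ coordinates outside $\Upsilon$ can therefore exceed $\lambda$ in absolute value. The remaining coordinates outside $\Upsilon$ have $\ell_1$ norm at most
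$$Cp/(n\lambda)+CN\lambda=o(\sqrt{p/n})+o(\sqrt q\,\|\Delta\|),$$
where we used $N\le2\sqrt q\|\Delta\|/b_n$ and (D). With $C_0=1+\sqrt{a+2}$, we obtain
$$\|\Delta\|_1\le C_0\sqrt q\max(\|\Delta\|,\sqrt{p/n}).$$

By (D) and (3.1), $N\bar P=o(1)\min(\|\Delta\|^2,1)$ uniformly on $\mathcal L$. Lemma 3 and (A.10) now exclude $\|\Delta\|\ge T\sqrt{p/n}$ for a sufficiently large constant $T\geq 1$. Thus, throughout $\mathcal L$,
$$\|\Delta\|\le T\sqrt{p/n}=o(\lambda),\qquad\|\Delta\|_1\le\rho_n:=C_0T\sqrt{pq/n}\to0.\tag{A.11}$$
In particular, $N=0$ and $Q_n(\beta)\le Cp$ on $\mathcal L$.

*Existence.* Let $\mathcal N=\{\beta:\|\beta-\beta^*\|_1\le2\rho_n\}$. All linear predictors are bounded on $\mathcal N$. Write $\partial_j=\partial/\partial\beta_j$. For $\alpha$ with blocks $\alpha_0,\ldots,\alpha_k$, (2.1) gives
$$|\alpha^T\partial_jg_i(\beta)|\le C(1+\|y_i\|)\sum_h\|X_i\alpha_h\|.$$
Lemma 2, with $s=p$ and exponent zero, yields $\|\partial_jG(\beta)\|\le C\sqrt n$ for all $j$ and $\beta\in\mathcal N$. Hence $\|G(\beta)-G(\beta^*)\|\le C\rho_n\sqrt n$, and $G^TG\succeq cnI$ on $\mathcal N$. The function $Q_n$ is continuously differentiable there. Since $\mathcal L$ lies in the interior of the compact set $\mathcal N$, the criterion $S_n$ attains its global minimum.

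*Sparsity.* Put $\hat\alpha=(G^TG)^{-1}G^T\mathbf 1$. Differentiation gives
$$\partial_jQ_n=2(\mathbf 1-G\hat\alpha)^T(\partial_jG)\hat\alpha.$$
Here $\|\mathbf 1-G\hat\alpha\|\le\sqrt n$ and $\|\hat\alpha\|^2\le CQ_n/n$. At a global minimizer $\hat\beta$, we therefore have $|\partial_jQ_n|\le C\sqrt{np}=o(n\lambda)$.

For $j\notin\Upsilon$, (A.11) gives $|\hat\beta_j|<\lambda$. If this coordinate were non-zero, stationarity would require $|\partial_jQ_n|=n\lambda$. Thus it is zero. Since $N=0$, the support is exactly $\Upsilon$.

Finally, any $\beta$ vanishing outside $\Upsilon$ with $Q_n(\beta)\le Q_n(\beta^*)$ belongs to $\mathcal L$. On these vectors $S_n=Q_n+nq\bar P$, and they include every global minimizer. The global minimizers are therefore exactly the oracle estimators. ∎

**Proof of Theorem 2.** Since $Q_n\le n$, we may assume that $T^2r<n$. Take $\beta^\circ$ from Lemma 5 with $\delta=Tr/n$ and $\epsilon=1/n$, and evaluate all scores there. For $\tau>0$, put
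$$\Pi=G(G^TG+\tau I)^{-1}G^T,$$
so that $0\preceq\Pi\preceq I$. Split the subjects into sets $I_1,I_2$, each of size at least $\lfloor n/2\rfloor$, and let
$$A_d=\Big(\sum_{i\in I_d}g_ig_i^T+\tau I\Big)^{-1/2},\qquad d=1,2.$$

For $i\notin I_d$, we have $\Pi_{ii}\le\|A_dg_i\|^2$. The ratio $\|A_dg_i\|^2/(1+\|A_dg_i\|^2)$ is the diagonal entry for subject $i$ of the analogue of $\Pi$ built from $I_d\cup\{i\}$. The diagonal entries of that matrix are exchangeable and sum to at most $r$. Hence $P(\|A_dg_i\|>1)\le4r/n$.

By Markov's inequality, the realized matrix $A_d$ satisfies the left side of (A.5), for an independent score, except with probability $4/(c_*T)$. Let $J=\{i:\Pi_{ii}>n^{-2}\}$. Apply Lemma 5 conditionally on each half of the sample. The expectation of $|J|$, restricted to the event that both matrices satisfy the left side of (A.5), is at most $4m\delta n=4mTr$. Therefore
$$P(|J|>T^2r/4)\le(8/c_*+16m)/T.$$
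On the complementary event,
$$\|\Pi^{1/2}\mathbf 1\|\le|J|^{1/2}+\sum_{i\notin J}\Pi_{ii}^{1/2}\le T\sqrt r/2+1\le T\sqrt r.$$
As $\tau\downarrow0$, the quantity $\mathbf 1^T\Pi\mathbf 1$ increases to $Q_n(\beta^\circ)$. This proves (3.5).

Under (D), choose $T_n\to\infty$ with $T_n^2r=o(n\lambda^2)$. With probability tending to one,
$$\inf S_n+1\le T_n^2r+2n\bar P+1<3n\bar P.$$
Three coordinates of absolute value at least $a\lambda$ incur a penalty of $3n\bar P$. The remaining claims follow, since $b_n\gg\lambda\gg\sqrt{p/n}$. ∎

**Proof of Theorem 3.** Take $\mathcal Y=\mathbf R$, $k=0$,
$$\mu(\eta)=\eta(1+\eta^2)^{(\kappa-1)/2},\qquad\sigma^2=\mu'.$$
Then $\psi=y-\mu$ and $H(\eta)\asymp(1+|\eta|)^\kappa$, so (A) and (3.3) hold.

Put $s=\lfloor p/4\rfloor$ and $\beta^*=p^{-1/2}\mathbf 1$. Let $\xi_i$ be a uniformly permuted vector with $s$ entries equal to $1$, $s$ equal to $-1$, and the rest zero. Let every row of $X_i$ be $x_i^T$, where
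$$x_i=\xi_i+\varepsilon_i\beta^*,\qquad y_{ij}=\mu(\varepsilon_i)+\varepsilon_{ij},$$
and the $\varepsilon$'s are independent uniform signs, independent of the $\xi_i$.

We have $x_i^T\beta^*=\varepsilon_i$, and $E(x_ix_i^T)$ has eigenvalues $1$ and $2s/(p-1)$. One can generate $\xi_i$ by choosing $s$ disjoint pairs of coordinates and assigning $\pm(1,-1)$ independently to each. Given the pairs, a unit projection of $\xi_i$ is a Rademacher sum with variance at most two. Thus (B) and (C) hold, and part (1) follows from Theorem 1.

For part (2), condition on $x_1$. Put $v=\xi_1/\sqrt{2s}$, $z_i=x_i^Tv=\xi_i^Tv$, and
$$\zeta_i=\operatorname{sign}(z_i)|z_i|^\kappa x_i.$$
As $t\to\infty$, the matrix $-G(tv)/(mt^\kappa)$ converges to the matrix $G_\infty$ with rows $\zeta_i^T$.

The variable $\xi_1^T\xi_2$ is a linear permutation statistic whose two score sequences are bounded, are centered, and have variances tending to $1/2$. The combinatorial central limit theorem (Hoeffding (1951)) gives $z_2\xrightarrow{d}N(0,1/2)$. The probability that $|z_2|\le c$ can thus be made arbitrarily small for large $n$. Together with the Paley–Zygmund bound for $x_2$, this verifies (F2) for $\zeta_2,\ldots,\zeta_n$. With probability tending to one, $G_\infty^TG_\infty\succeq cnI$, and then
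$$Q_\infty:=\lim_{t\to\infty}Q_n(tv)=\Big\|(G_\infty^TG_\infty)^{-1/2}\sum_i\zeta_i\Big\|^2.$$

Consider permutations within the positive, negative and zero coordinates of $v$. Consider also the map that exchanges the positive and negative coordinates and then changes all signs. These maps fix $v$ and preserve the law of $\xi_2$, and their only common fixed vectors are multiples of $v$. Since $\varepsilon_2$ is centered and independent of $\xi_2$, it follows that $E(\zeta_2\mid x_1)=\gamma v$, where $\gamma=E|z_2|^{1+\kappa}=O(1)$.

Also, $E\|\zeta_2\|^2\le Cp$, $\zeta_1=(2s)^{\kappa/2}x_1$ and $v=(x_1-\varepsilon_1\beta^*)/\sqrt{2s}$. Therefore
$$\sum_i\zeta_i=\omega\zeta_1+R_n,\qquad\omega=1+\frac{(n-1)\gamma}{(2s)^{(1+\kappa)/2}},\qquad\|R_n\|=O_p(\sqrt{np}+n/\sqrt p).$$
Since $\zeta_1^T(G_\infty^TG_\infty)^{-1}\zeta_1\le1$, we have $Q_\infty^{1/2}\le|\omega|+C\|R_n\|/\sqrt n$. Hence
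$$Q_\infty=O_p(n\theta_n^2),\qquad\theta_n^2:=\frac n{p^{1+\kappa}}+\frac1p+\frac{p^2}n\to0.$$

Choose $\lambda^2=\theta_n/p$, which satisfies (D). The vector $v$ has at most $p/2$ non-zero coordinates, so
$$\inf S_n+1\le\{1/2+o_p(1)\}\,np\bar P.$$
Any $\beta$ with $S_n(\beta)\le\inf S_n+1$ therefore has at least $\{1/2-o_p(1)\}p$ coordinates of absolute value below $a\lambda=o(p^{-1/2})$. Its squared distance from $\beta^*$ is at least $1/2-o_p(1)$. ∎

**Proof of Corollary 1.** Suppose that (i) holds. In fixed dimension, (3.4) holds with $L_n=n^{1/4}$, so Theorem 1 gives (ii). Lemma 3 with $C_0=\sqrt p$ shows that every subset omitting a true covariate has a BIQIF of order $n$. Every proper superset of $\Upsilon$ has BIQIF at least $(q+1)\log n$, whereas $\mathrm{BIQIF}(\Upsilon)\le q\log n+O_p(1)$. This gives (iii).

Suppose that (i) fails. Take $k=0$, $p=q=3$ and $\beta^*=(1,1,1)^T$. Use an intercept, with all other covariate entries independent and uniform on $[-1,1]$. Let the responses be conditionally independent with the prescribed means, and Bernoulli, Poisson or unit-variance normal according to $\mathcal Y$. Conditions (B), (C) and (E) hold. Theorem 2(b) contradicts (ii). It also gives $\mathrm{BIQIF}(\{1,2\})=2\log n+O_p(1)$, whereas $\mathrm{BIQIF}(\Upsilon)\ge3\log n$. This contradicts (iii). ∎

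**Proof of Corollary 2.** The block (4.1) is generated by
$$\tilde\psi(y,\eta)=\frac{1+y}{1+\mu(\eta)}-1.$$
Its derivative in $\eta$ is negative for $y\ge0$, and the corresponding $H$ lies between one and three. Thus (3.3) holds with $\kappa=0$, and (3.4) reduces to $L_n^2p=O(n)$. The proof of Lemma 3 uses only one block, so it applies with $\tilde g_i$ in place of $g_{i0}$. The rest of the proof of Theorem 1 uses only (B)–(D), $L_n^2p=O(n)$, and the fact that each block has the form $X_i^T\Gamma(X_i\beta)\{y_i-\mu(X_i\beta)\}$ with $\Gamma$ continuously differentiable. The enlarged score has this form. ∎
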